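# A Short Proof of the Yu–Bertsekas Error Bounds for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Bertsekas bounded the error of a projected linear equation in terms of the spectral radii of two small matrices. We prove both of their theorems in full by one short argument. Each small matrix is a quotient of two Gram matrices, so its spectral radius is the maximum of a ratio of squared lengths. One inner product identity then shows that this maximum is the squared norm of the corresponding error operator. The argument needs no inversion formula, no lemma on norms of low rank products, and no theory of oblique projections.

## 1 Introduction

Let $A$ be a real $n\times n$ matrix, let $b\in\mathbb R^n$, and let $x^*$ and $\bar x$ satisfy

$$x^*=Ax^*+b,\qquad \bar x=\Pi(A\bar x+b). \tag{1}$$

Here $\Pi$ is the orthogonal projection on a subspace $S$ of dimension $k\ge1$, for the inner product $\langle x,y\rangle=x'\Xi y$, where $\Xi$ is diagonal with positive entries $\xi_i$. We write $\|\cdot\|$ for the associated vector norm and operator norm. We suppose only that $x^*$ exists and that $I-\Pi A$ is nonsingular. In particular, $I-A$ may be singular, and $\Pi A$ need not be a contraction.

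Such equations arise in temporal difference methods for Markov decision processes (MDP). When $\|\Pi A\|\le\alpha<1$, the classical estimate (see e.g., [8]) is

$$\|x^*-\bar x\|\le\frac1{\sqrt{1-\alpha^2}}\,\|x^*-\Pi x^*\|. \tag{2}$$

Yu and Bertsekas [9, 10] gave two bounds that hold without contraction and involve spectral radii of $k\times k$ matrices. The second, their main result, has the best constant that is independent of $b$.

Their proof rests on two lemmas. The first is a formula for $(I-\Pi A)^{-1}$ in terms of a basis of $S$. It factors the error operator as $HD$, with $H$ of size $n\times k$ and $D$ of size $k\times n$. The second evaluates the norm of such a product:

$$\|HD\|^2=\sigma\big((H'\Xi H)(D\Xi^{-1}D')\big), \tag{3}$$

where $\sigma$ denotes spectral radius.

Scherrer [5] simplified the analysis by expressing $\bar x$ as an oblique projection of $x^*$. He obtains the sharp constant from a different small matrix. His proof uses Eq. (3) and Kato's identity $\|J\|=\|I-J\|$ for projections $J\ne0,I$ (see [6]). Yu, Mahmood, and Sutton [11, Appendix B] also work with an explicit oblique projection, and reduce the dimension through the relation $\sigma(XY)=\sigma(YX)$. Related bounds, with statistical lower bounds, appear in [1, 4].

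We will not factor the error operator. Instead, we take the inner product of the equation that defines it with the vectors of $S$. This produces a second basis of $S$, in which the norm of the operator can be read off directly.

Section 2 states the theorems, and Section 2.1 contains their entire proof. Sections 2.2 and 3 record some consequences. Section 4 compares the argument with earlier ones and credits the ideas it draws on.

## 2 Main Results

Fix a basis of $S$ and arrange it as the columns of an $n\times k$ matrix $\Phi$. Following [9], put

$$B=\Phi'\Xi\Phi,\quad M=\Phi'\Xi A\Phi,\quad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi,\quad F=(I-B^{-1}M)^{-1}.$$

Then $\Pi=\Phi B^{-1}\Phi'\Xi$. The matrix $F$ exists because $\Phi(I-B^{-1}M)=(I-\Pi A)\Phi$ has rank $k$.

**Theorem 1** (Yu and Bertsekas [9]). *Let*

$$G_1=B^{-1}F'BF,\qquad T_1=(I-\Pi A)^{-1}\Pi.$$

*Then $\sigma(G_1)=\|T_1\|^2$, so $\sigma(G_1)$ does not depend on the basis $\Phi$, and*

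$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G_1)\|A\|^2}\;\|x^*-\Pi x^*\|. \tag{4}$$

**Theorem 2** (Yu and Bertsekas [9]). *Let*

$$G_2=B^{-1}F'BFB^{-1}(R-MB^{-1}M'),\qquad T_2=(I-\Pi A)^{-1}\Pi A(I-\Pi).$$

*Then $\sigma(G_2)=\|T_2\|^2$, so $\sigma(G_2)$ does not depend on the basis $\Phi$, and*

$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G_2)}\;\|x^*-\Pi x^*\|. \tag{5}$$

To prove both theorems, we use the adjoint $A^*=\Xi^{-1}A'\Xi$, which satisfies $\langle Ax,y\rangle=\langle x,A^*y\rangle$, and the $n\times k$ matrices

$$U=\Phi-\Pi A^*\Phi,\qquad V_1=\Phi,\qquad V_2=(I-\Pi)A^*\Phi. \tag{6}$$

We will see that $\sigma(G_i)$ and $\|T_i\|^2$ both equal the maximum of $\|V_iz\|^2$ subject to $\|Uz\|=1$.

The only fact we need about eigenvalues is Rayleigh's principle.¹ For symmetric $k\times k$ matrices $C$ and $Q$, with $C$ positive definite and $Q$ positive semidefinite,

$$\sigma(C^{-1}Q)=\max_{z'Cz=1}z'Qz. \tag{7}$$

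> ¹ For completeness, let the maximum be $\mu$, attained at $z_0$. The quadratic form of $\mu C-Q$ is nonnegative and vanishes at $z_0$, so its gradient vanishes there: $Qz_0=\mu Cz_0$. Conversely, if $Qw=\lambda Cw$ for a complex $w\neq0$, then $\lambda=\bar w'Qw/\bar w'Cw\in[0,\mu]$.

### 2.1 Proof of the Theorems

*Step 1: $G_i$ is a quotient of Gram matrices.* Since $\Pi A^*\Phi=\Phi B^{-1}M'$, we have $U=\Phi B^{-1}(B-M)'$. The matrix $B-M$ has inverse $FB^{-1}$. Hence the columns of $U$ are a basis of $S$, and

$$(U'\Xi U)^{-1}=\big((B-M)B^{-1}(B-M)'\big)^{-1}=B^{-1}F'BFB^{-1}.$$

The Gram matrices of $A^*\Phi$ and of its projection $\Phi B^{-1}M'$ are $R$ and $MB^{-1}M'$. The Pythagorean theorem therefore gives $V_2'\Xi V_2=R-MB^{-1}M'$. Also $V_1'\Xi V_1=B$. Thus

$$G_i=(U'\Xi U)^{-1}\,V_i'\Xi V_i,\qquad i=1,2. \tag{8}$$

*Step 2: the norm of $T_i$.* For $y\in\mathbb R^n$, the vector $x=T_1y$ satisfies $x=\Pi(Ax+y)$, so it lies in $S$. Its inner product with $\Phi z$, for $z\in\mathbb R^k$, is

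$$\langle x,\Phi z\rangle=\langle Ax+y,\Phi z\rangle=\langle x,\Pi A^*\Phi z\rangle+\langle y,\Phi z\rangle.$$

This is the case $i=1$ of

$$T_iy\in S,\qquad\langle T_iy,Uz\rangle=\langle y,V_iz\rangle. \tag{9}$$

Replacing $y$ by $A(I-\Pi)y$ gives the case $i=2$. Since $Uz$ ranges over all of $S$,

$$\|T_i\|=\max_{\|y\|=\|Uz\|=1}\langle T_iy,Uz\rangle=\max_{\|y\|=\|Uz\|=1}\langle y,V_iz\rangle=\max_{\|Uz\|=1}\|V_iz\|=\sqrt{\sigma(G_i)},$$

where the last equality follows from Eqs. (7) and (8). The definition of $T_i$ does not involve $\Phi$, so $\sigma(G_i)$ is independent of the basis.

*Step 3: the bounds.* Write $x^*-\bar x=r+d$, with $r=x^*-\Pi x^*\perp S$ and $d=\Pi x^*-\bar x\in S$. By Eq. (1), $d=\Pi A(r+d)$. Hence

$$d=T_1Ar=T_2r,\qquad\|x^*-\bar x\|^2=\|r\|^2+\|d\|^2. \tag{10}$$

The estimates $\|d\|\le\|T_1\|\|A\|\|r\|$ and $\|d\|\le\|T_2\|\|r\|$ give (4) and (5). $\square$

### 2.2 Comparison of Error Bounds

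With $s=\Phi z$, Eqs. (7) and (8) read

$$\sigma(G_1)=\max_{0\ne s\in S}\frac{\|s\|^2}{\|s-\Pi A^*s\|^2},\qquad
\sigma(G_2)=\max_{0\ne s\in S}\frac{\|A^*s-\Pi A^*s\|^2}{\|s-\Pi A^*s\|^2}. \tag{11}$$

The comparison and tightness statements of [9] now follow quickly.

**Proposition 1.** *If $\|\Pi A\|\le\alpha$, then $\sigma(G_2)\le\alpha^2\sigma(G_1)$. If also $\alpha<1$, then $1+\sigma(G_2)\le1/(1-\alpha^2)$. Thus (5) is at least as sharp as (4), and as (2) whenever (2) applies.*

*Proof.* Let $s\in S$ be a unit vector, and put $p=\|\Pi A^*s\|$. We have $\|A^*s\|^2=\langle s,\Pi AA^*s\rangle\le\alpha\|A^*s\|$, so $p\le\|A^*s\|\le\alpha$. The second numerator in (11) is therefore at most $\alpha^2-p^2\le\alpha^2$. This proves the first claim, and the choice $\alpha=\|A\|$ compares (5) with (4).

If $\alpha<1$, the denominator is at least $(1-p)^2>0$. Moreover,

$$\alpha^2(1-p)^2-(1-\alpha^2)(\alpha^2-p^2)=(p-\alpha^2)^2\ge0.$$

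Hence $\sigma(G_2)\le\alpha^2/(1-\alpha^2)$. $\square$

If $\sigma(G_2)=0$, then (5) is always an equality, by Eq. (10). Otherwise an eigenvector of $G_2$ gives an explicit worst case.

**Proposition 2.** *Let $\mu=\sigma(G_2)>0$, and let $z\ne0$ be a real vector with $G_2z=\mu z$. For $b=(I-A)V_2z$, Eq. (1) is solved by $x^*=V_2z\neq0$ and $\bar x=-\mu Uz$, and (5) holds with equality.*

*Proof.* By Eqs. (9) and (8), for every $w\in\mathbb R^k$,

$$\langle T_2V_2z,Uw\rangle=\langle V_2z,V_2w\rangle=\mu\langle Uz,Uw\rangle.$$

Hence $T_2V_2z=\mu Uz$ and $\|V_2z\|^2=\mu\|Uz\|^2>0$. The vector $x^*=V_2z$ solves $x=Ax+b$ and has $\Pi x^*=0$. In Eq. (10) we therefore have $r=V_2z$ and $d=-\bar x=\mu Uz$, so $\|d\|^2=\mu\|r\|^2$. $\square$

## 3 Applications

We briefly interpret these formulas in the two settings studied in [9].

### 3.1 Policy Evaluation in MDP

Let $A=\gamma P$, where $\gamma\in(0,1)$ and $P$ is an irreducible transition matrix with invariant distribution $\xi$. Then $A^*=\gamma\tilde P$, where $\tilde P=\Xi^{-1}P'\Xi$ is the transition matrix of the time-reversed chain. By Eq. (11), $\sigma(G_2)=0$ exactly when $\tilde P$ maps $S$ into itself.

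Suppose that $S$ contains the all-ones vector $e$. Since $\tilde Pe=e$, the first quotient in (11) equals $(1-\gamma)^{-2}$ at $s=e$, while the second equals zero. This accounts for the observation in [9] that a constant feature can make (4) much weaker than (5).

### 3.2 General Linear Systems

A system $Lx=q$ takes the form (1) with $A=I+cL$ and $b=-cq$, for any $c\ne0$. With $L^*=\Xi^{-1}L'\Xi$, Eq. (6) becomes

$$U=-c\,\Pi L^*\Phi,\qquad V_2=c\,(I-\Pi)L^*\Phi.$$

The scalar $c$ cancels in Eq. (8) for $i=2$. Tuning $c$ can therefore change the bound (4), but not the bound (5).

## 4 Discussion

The theorems, the comparisons, and the tightness of (5) are due to Yu and Bertsekas, and Step 3 is their error decomposition. Our contribution is the route through Eqs. (8) and (9). The earlier proofs are already elementary, and the simplification lies in removing the following ingredients.

(i) *Solving the projected equation.* The proofs in [5, 9, 11] use a coordinate formula for $(I-\Pi A)^{-1}$ or for the oblique projection $x^*\mapsto\bar x$. Step 2 uses only the equation $x=\Pi(Ax+y)$.

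(ii) *Reducing an $n\times n$ spectral problem to a $k\times k$ one.* The usual proof of Eq. (3) rescales by $\Xi^{1/2}$, applies Rayleigh's principle in dimension $n$, and then uses $\sigma(XY)=\sigma(YX)$. We apply Rayleigh's principle to $G_i$ itself, and the other two steps disappear.

(iii) *Passing through an oblique projection.* The proof in [5] needs Kato's identity, and a further argument is required to put its constant in the form stated in Theorem 2. We obtain $G_2$ and its norm identity directly, and the same lines prove Theorem 1.

The underlying ideas have precedents. Testing an error equation against the adjoint is the classical duality technique of Galerkin analysis. The norm computation in Step 2 is a finite-dimensional instance of the norm formula in Douglas's factorization theorem [3].

Tantardini and Veeser [7] express the best constant of a Petrov–Galerkin method as a supremum of ratios of dual norms, and Carstensen [2] proves such a formula without applying Kato's identity. In our setting that constant is the maximum of $\|(I-A^*)s\|/\|\Pi(I-A^*)s\|$ over nonzero $s\in S$, which equals $\sqrt{1+\sigma(G_2)}$ by Eq. (11). Equivalently, $\sqrt{\sigma(G_2)}$ is the tangent of the largest principal angle between $S$ and $(I-A^*)S$; see [12] for matrix formulas for such tangents. We therefore do not claim the variational description of the best constant as new. None of these results is invoked in Section 2.1, where Eq. (8) shows that the matrices of Yu and Bertsekas already have this variational form as written.
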